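# Learning with Follow-Up Comparisons: Multi-Pass Estimation of Sample Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the comparison feedback model of Meister and Nietert, an adversary presents integers $x_1,\dots,x_T\in[n+1]$, and each answers one threshold query. We ask what is gained by making $p$ passes over the sequence, with one query per sample in each pass. For every fixed $p$ and all $n\ge \mathrm{poly}(1/\varepsilon)$, we determine the query complexity of median, CDF, and mean estimation up to constant factors. The exponent of $1/\varepsilon$ runs through $3,\frac94,\frac{27}{16},\frac{81}{55},\dots\to1$ for the median and through $3,\frac94,\frac{27}{13},\frac{81}{40},\dots\to2$ for the CDF. For the mean it is always $2$. The algorithms withstand adaptive adversaries, and the lower bounds use oblivious ones.

## 1 Introduction

Suppose that a surveyor works through a list of people, asking each a single question of the form "is your income at most $q$?" If the incomes are i.i.d., noisy binary search quickly finds an approximate median (Karp and Kleinberg, 2007). Meister and Nietert (2021) showed that an adversarial list is harder. The people at the end can move the median to any quantile of those at the beginning, whose questions have already been spent.

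The obvious remedy is to call everyone back. How much is a follow-up question worth? Since $p$ answers place a sample in one of only $2^p$ intervals, one might expect a constant factor, and for the mean this is correct. For the median, every additional pass gives a polynomial improvement. Three passes already locate the sample median well inside the $1/\sqrt T$ scale of sampling noise.

### 1.1 Problem Description

The horizon $T$ and the number of passes $p$ are known. In the first pass, for $t=1,\dots,T$, the adversary picks $x_t\in[n+1]$ while the algorithm simultaneously picks a threshold $q$, and the algorithm learns $1(x_t\le q)$. An adaptive adversary sees the earlier queries, whereas an oblivious one fixes the sequence beforehand. Each later pass visits the same samples in the same order and makes one more query to each. Queries may depend on all previous answers. We allow the uninformative thresholds $0$ and $n+1$ for convenience.

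Let $F_T$ and $\mu_T$ be the empirical CDF and mean. Following Meister and Nietert, the errors of a median, CDF, and mean estimate are
$$\operatorname{dist}\big([F_T(\hat m-1),F_T(\hat m)],\tfrac12\big),\qquad \|\hat F-F_T\|_\infty,\qquad |\hat\mu-\mu_T|/n .$$
The query complexity is the least $T_0$ such that, for every $T\ge T_0$ and every adversary, the error is at most $\varepsilon$ with probability at least $3/4$. Throughout, $n\ge2$, $p$ is fixed, and implied constants depend only on $p$.

### 1.2 Summary of Contributions

Define $\beta_{-1}=\beta_0=\gamma_0=0$ and
$$\beta_i=\frac{1+\beta_{i-1}+\beta_{i-2}}3,\qquad \gamma_i=\frac{1+\gamma_{i-1}}3=\frac{1-3^{-i}}2 .$$
For small $\varepsilon$ and $n\ge\varepsilon^{-30p}$, Section 3 shows that the optimal query complexities are
$$\text{median: }\ \Theta\!\left(\frac{\varepsilon^{-1/\beta_p}\,\log n}{\log^{\beta_{p-1}/\beta_p}(1/\varepsilon)}\right),\qquad\quad \text{CDF: }\ \Theta\big(\varepsilon^{-1/\gamma_p}\log n\big).$$
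The upper bounds hold for all $n$. Section 4 shows that the mean requires $\Theta(\varepsilon^{-2})$.

| Passes | Median | CDF | Mean |
|---|---|---|---|
| 1 | $\varepsilon^{-3}\log n$ | $\varepsilon^{-3}\log n$ | $\varepsilon^{-2}$ |
| 2 | $\varepsilon^{-9/4}\log n\,/\log^{3/4}(1/\varepsilon)$ | $\varepsilon^{-9/4}\log n$ | $\varepsilon^{-2}$ |
| 3 | $\varepsilon^{-27/16}\log n\,/\log^{3/4}(1/\varepsilon)$ | $\varepsilon^{-27/13}\log n$ | $\varepsilon^{-2}$ |
| 4 | $\varepsilon^{-81/55}\log n\,/\log^{48/55}(1/\varepsilon)$ | $\varepsilon^{-81/40}\log n$ | $\varepsilon^{-2}$ |

Our contribution concerns $p\ge2$. The median separates from the CDF at two passes. When $n$ is polynomial in $1/\varepsilon$, it becomes easier than the mean at three.

Here is the intuition for the two-term recurrence. Let $\delta_i$ be the error after pass $i$. That pass searches a window containing a $\delta_{i-1}$ fraction of the samples, so it must share its queries among $\delta_{i-1}/\delta_i$ thresholds. A sample's new answer can differ from its last one only if the sample lay in the previous window, which contained a $\delta_{i-2}$ fraction. Subtracting the last answer therefore gives $\delta_i^2\approx(\delta_{i-1}/\delta_i)\,\delta_{i-2}/T$.

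### 1.3 Related Work

Meister and Nietert (2021) introduced the one-pass model. They proved an $O(n\log n/\varepsilon^2)$ bound for the median and CDF, and an $O(\varepsilon^{-2})$ bound for the mean. Okoroafor, Gupta, Kleinberg, and Goh (2023) improved the former to $O(\varepsilon^{-3}\log n)$ and showed that this is tight for the CDF on large domains. They also studied several simultaneous queries per sample within one pass. Both of our algorithms build on their idea of querying random quantiles of an exponential weights distribution and importance-weighting the answers. When the algorithm may choose the order, $O(\varepsilon^{-2}\log n)$ samples suffice for the empirical median in one pass (Aamand et al., 2025).

Narrowing a window over successive passes goes back to Munro and Paterson (1980), for whom the scarce resource is memory. Our median lower bound combines the two-phase adversary of Meister and Nietert with the pointer-chasing arrangement used for streaming selection (Guha and McGregor, 2009; Chakrabarti, Cormode, and McGregor, 2016). Selection in few parallel rounds (Braverman, Mao, and Weinberg, 2016) differs from our problem in that one element may take part in many comparisons per round.

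Observing i.i.d. samples through two random thresholds is known as case 2 interval censoring. There, nearby thresholds yield a logarithmic gain (Groeneboom and Wellner, 1992; Birgé, 1999). The harmonic weights in our median algorithm adapt the idea behind Birgé's estimator to adversarial data.

## 2 Preliminaries

We collect three elementary lemmas, proved in Appendix A. The first two are standard. In them, $(\mathcal F_t)$ is a filtration and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Lemma 1 (Deviations).** *Let $X_t$ be adapted, and fix $\eta,L>0$ with $|\eta X_t|\le1$. With probability at least $1-2e^{-L}$,*
$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\eta\sum_t\mathbb E_tX_t^2+L/\eta .$$

**Lemma 2 (Exponential Weights).** *For each $q$ in a set of size at most $n$, let $X_t(q)$ be adapted with $|\eta X_t(q)|\le1$. Put $\pi_t(q)\propto\exp(\eta\sum_{s<t}X_s(q))$, and let $L\ge\ln n$. With probability at least $1-3ne^{-L}$, every $q$ satisfies*
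$$\sum_t\mathbb E_tX_t(q)\le\sum_t\big\langle\pi_t,\mathbb E_t[X_t+\eta X_t^2]\big\rangle+\eta\sum_t\mathbb E_tX_t(q)^2+3L/\eta .$$

**Lemma 3 (Few Answers Leave Large Intervals).** *Suppose that $x_t\sim\nu$ is independent of the other samples and the algorithm's coins. Let $J$ be the interval of values consistent with the answers about $x_t$ at a fixed moment of the run. Then $\mathbb E[1/\nu(J)]\le2^p$.*

## 3 Multi-Pass CDF and Median Estimation

### 3.1 Upper Bounds

Put $S=T/\ln n$, which we may assume exceeds a large constant. Let $L$ be a large constant times $\ln n$, and let $c$ denote a small positive constant.

Our algorithms attach independent coins to each index $t$, covering all $p$ of its queries. We let $\mathcal F_t$ be generated by the adversary's coins and the coins of indices $1,\dots,t$. Thus the analysis advances through all passes simultaneously. Even for an adaptive adversary, $x_t$ is $\mathcal F_{t-1}$-measurable.

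**Theorem 4 (CDF Upper Bound).** *There is a $p$-pass CDF estimation algorithm with query complexity $O(\varepsilon^{-1/\gamma_p}\log n)$ against adaptive adversaries.*

*Proof.* Let $k=\lfloor S^{3^{-p}}\rfloor$, $H_i=3^p\gamma_i$, and $H=H_p$. These are integers with
$$3H_i-H_{i-1}=2H+1=3^p,\qquad H_{p-1}=H-1 .$$

*Queries.* For each $t$ we build a $k$-ary tree of depth $H$. Its nodes, called cells, are pairs of thresholds $a\le b$, and its root is $(0,n+1)$. Levels $j\in(H_{i-1},H_i]$ are built when pass $i$ reaches $t$, using distributions $\pi_{j,t}$ on $[n]$ specified below. To form level $j$, split each cell $(a,b)$ at conditional quantiles $a=g_0\le\dots\le g_k=b$. These are chosen so that each open interval $(g_{r-1},g_r)$ has at most $1/k$ of the $\pi_{j,t}$-mass of the open interval $(a,b)$.

Draw a uniform address in $[k]^H$ for index $t$. Pass $i$ independently picks a uniform level in $\{0,\dots,H_i\}$ and a uniform side, and queries that endpoint of the cell on the address. Let $Y_i$ be the answer, and set $Y_0=0$, as if a pass $0$ had queried threshold $0$.

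Let $g$ be an endpoint of a cell at level $j\le H_i$, and let $g'$ be the left endpoint of an ancestor at level $j'\le H_{i-1}$. The event $D$ that passes $i-1$ and $i$ select these two endpoints has a known probability $\Omega(k^{-j})$. Hence
$$1(D)\,(Y_i-Y_{i-1})/\Pr(D)\tag{1}$$
is an unbiased estimate of $1(g'<x_t\le g)$. It has magnitude $O(k^j)$ and second moment $O(k^j)\,1(g'<x_t\le g)$.

*Weights.* Set $e_{j,t}(q)=k^j$ if some level-$j$ cell has $a<q<b$ and $a<x_t\le b$, and set $e_{j,t}(q)=0$ otherwise. Then $e_{0,t}\equiv1$, and the splitting rule gives
$$\langle\pi_{j,t},e_{j,t}\rangle\le\langle\pi_{j,t},e_{j-1,t}\rangle.\tag{2}$$
Let $j\in(H_{i-1},H_i]$ and $j'=H_{i-1}$. If $q$ is interior to a level-$j$ cell, estimate $e_{j,t}(q)$ by $k^j$ times the difference of the estimates (1) for its two endpoints. Otherwise use $0$. This gives an unbiased $\hat e_{j,t}(q)$ with
$$|\hat e_{j,t}(q)|\lesssim k^{2j}\le S,\qquad \mathbb E_t\hat e_{j,t}(q)^2\lesssim k^{3j-j'}e_{j',t}(q)\le S\,e_{j',t}(q).$$

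With $\hat e_{0,t}\equiv1$, let $\pi_{j,t}$ be the exponential weights for
$$X_{j,t}=\hat e_{j,t}-2\sum_{l<j}\hat e_{l,t},\qquad \eta=c/S .$$
They use only answers about indices before $t$ from passes up to $i$. They are therefore available when needed and $\mathcal F_{t-1}$-measurable.

Write $\sigma_{j,t}=\sum_{l<j}e_{l,t}$. Then $|\eta X_{j,t}|\le1$ and $\eta\,\mathbb E_tX_{j,t}^2\le\sigma_{j,t}$. By (2), the inner products in Lemma 2 are nonpositive. With probability at least $7/8$, that lemma gives
$$\sum_te_{j,t}(q)\le3\sum_t\sigma_{j,t}(q)+O(T)$$
for all $j$ and $q$. By induction on $j$, all these sums are $O(T)$.

*Estimate.* Given $q\in[n]$ and $t$, let $\ell_j$ be the left endpoint of the level-$j$ cell with $a\le q<b$. Then
$$0\le1(x_t\le q)-\sum_{j=1}^H1(\ell_{j-1}<x_t\le\ell_j)\le k^{-H}e_{H,t}(q).$$
Estimate the $j$th summand by (1), with $i=p$ and $j'=j-1$. This estimate has magnitude $O(k^H)$ and second moment $O(k\,e_{j-1,t}(q))$. Sum over $j$ and average over $t$ to obtain $\hat F(q)$.

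Apply Lemma 1 with $\eta=ck^{-H-1}$. With overall probability at least $3/4$, every $q$ satisfies
$$|\hat F(q)-F_T(q)|\lesssim k^{-H}+k^{H+1}/S\lesssim k^{-H}\lesssim S^{-\gamma_p}.\qquad\blacksquare$$

For the median we use the scales $\Lambda=\ln S$, $\delta_0=1$, and
$$\delta_i=S^{-\beta_i}\Lambda^{-\beta_{i-1}},\qquad h_i=\delta_i/\delta_{i-1},\qquad \tau_1=1,\qquad\tau_i=\delta_{i-2}/\Lambda\quad(i\ge2).$$
The recurrence gives $0<\beta_1<\beta_2<\dots<1$. For large $S$ it also gives
$$\tau_i=Sh_i\delta_i^2,\qquad\ln(1/h_i)\asymp\Lambda,\qquad S\delta_i\ge1.\tag{3}$$
In particular, $\Lambda h_i\to0$ as $S\to\infty$.

**Theorem 5 (Median Upper Bound).** *There is a $p$-pass median estimation algorithm that has error $O(\delta_p)$ with probability at least $3/4$ against adaptive adversaries. For $\varepsilon\le1/2$, its query complexity is $O\big(\varepsilon^{-1/\beta_p}\log n/\log^{\beta_{p-1}/\beta_p}(1/\varepsilon)\big)$.*

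*Proof.* Let $R(q)=TF_T(q)$. Pass $i$ works on a window of thresholds $\{a,\dots,b\}$, initially $[n]$, and estimates $R$ there. Put $W=(a,b]$, $|W|=R(b)-R(a)$, and $h=h_i$. Primes mark objects from the previous pass, and we often omit the index $t$.

*Queries.* The pass maintains a positive distribution $\pi_t$ on the window. Label $[0,1]$ with $a$ and $(2,3]$ with $b$. Cut $(1,2]$ into consecutive pieces of lengths $\pi_t(a),\dots,\pi_t(b)$, labeled $a,\dots,b$, and let $z(q)$ be the midpoint of the piece for $q$. Draw $U$ uniformly from $[0,3]$, query its label, and call the answer $Y$.

For the analysis, set $\xi=0$ if $x_t\le a$, $\xi=3$ if $x_t>b$, and $\xi=1+\pi_t\{q:q<x_t\}$ otherwise. Then $Y=1(\xi<U)$ almost surely, and $1(x_t\le q)=1(\xi<z(q))$.

*Reusing the last answer.* In pass 1, put $Y'=0$ and $\omega=1$. In later passes, $Y'$ is the previous answer about $x_t$, and
$$\omega=\frac{3}{2\ln(1+1/h')}\cdot\frac{1(|U'-z'(a)|\le1)}{|U'-z'(a)|+h'} .$$
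This weight favors samples whose last query fell near the current window. In both cases $\mathbb E_t\omega=1$ and $\omega\lesssim\tau_i/\delta_{i-1}$.

For a Lipschitz function $f$ on $[0,3]$ with derivative $\dot f$ and $f(0)=f(3)=0$, define
$$\hat f=-3\,\omega\,\dot f(U)\,(Y-Y').$$
Integrating over $U$ first shows that $\mathbb E_t\hat f=f(\xi)$. If $|\dot f|\lesssim1/h$ and $\int|\dot f|\lesssim1$, then
$$|\hat f|\lesssim\tau_i/\delta_i\le S\delta_i,\qquad\mathbb E_t\hat f^2\lesssim v_t/h,\tag{4}$$
where
$$v_t=\max_{a\le q\le b}\mathbb E_t\big[\omega^2\,1\big(Y'\ne1(x_t\le q)\big)\big].$$

We use two families of functions meeting these conditions:
$$f_q(u)=\varphi(|u-z(q)|),\qquad\text{where }\ \varphi(s)=(2-s/h)_++\frac{h\,(1-s)_+}{\Lambda\,(s+h)},$$
$$r_q(u)=\min\{1,(z(q)+h-u)_+/h\}-(1-u)_+ .$$
The first measures how close the sample is to $q$. The second is a smoothed step satisfying
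$$|1(x_t\le a)+r_q(\xi)-1(x_t\le q)|\le f_q(\xi).\tag{5}$$
The distribution $\pi_t$ is given by exponential weights on the estimates $\hat f_q$, with $\eta=c/(S\delta_i)$. The pass ends with
$$\hat R(q)=\sum_t\big(A_t+\hat r_{q,t}\big),\qquad A_t=Y'+3\cdot1(U\le1)(Y-Y').$$
Note that $\mathbb E_tA_t=1(x_t\le a)$.

*Updating the window.* Let $\Delta=K_iT\delta_i$, for a constant $K_i$ chosen below. Let $a^+$ be the least $q$ in the window with $\hat R(q)\ge T/2-\Delta$, or $b+1$ if there is none. Let $b^+$ be the greatest $q$ in the window with $\hat R(q)\le T/2+\Delta$, or $a-1$ if there is none. If $a^+>b^+$ or $i=p$, output $a^+$. Otherwise continue with $\{a^+,\dots,b^+\}$.

*Analysis.* The windows depend on entire earlier passes, so some care is needed with $\mathbb E_t$. For each of the at most $n^{2p}$ nested sequences of windows starting with $[n]$, consider the run that uses those fixed windows and the same coins. All these runs share their first pass, and hence their samples. In each of them, the distributions $\pi_t$ of all passes are $\mathcal F_{t-1}$-measurable. The conditional expectations in this proof refer to these runs.

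By a union bound, with probability at least $3/4$, the applications of Lemmas 1 and 2 below hold in all of these runs, and therefore in the actual one. On this event we prove by induction on $i$ that every $q$ in the window satisfies
$$\sum_tf_{q,t}(\xi_t)\le K_iT\delta_i,\qquad|\hat R(q)-R(q)|\le K_iT\delta_i.\tag{6}$$
The second inequality leaves at most $4\Delta$ samples in the next window. In pass $i$ we may thus assume $|W|\lesssim T\delta_{i-1}$ and, if $i\ge2$, $|W'|\lesssim T\delta_{i-2}$.

We first show that $\sum_tv_t\lesssim T\tau_i$. This is clear for $i=1$. For $i\ge2$ there are three cases.

- If $x_t\notin W'$, all thresholds of the previous window give the same answer, so $v_t=0$.
- If $x_t\in W$, then $v_t\le\mathbb E_t\omega^2\lesssim1/(\Lambda^2h')$.
- If $x_t\in W'\setminus W$, every current threshold gives the answer $1(x_t\le a)=1(\xi'<z'(a))$. This differs from $Y'$ only if $|U'-z'(a)|\ge s:=|\xi'-z'(a)|$. Integrating $\omega^2$ over that range gives
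$$v_t\lesssim\frac{(1-s)_+}{\Lambda^2(s+h')}\le\frac{f'_a(\xi')}{\Lambda h'}.$$

By (6) for the previous pass, $\sum_tv_t\lesssim T\delta_{i-1}/(\Lambda h')=T\tau_i$. Together with (3), this yields
$$\frac{\eta}{h}\sum_tv_t+\frac L\eta\lesssim\frac{\eta T\tau_i}{h}+\frac L\eta\lesssim T\delta_i.\tag{7}$$

Next, $f_q(\xi)=0$ for all $q$ unless $x_t\in W$. The point $\xi$ is never interior to a piece, so each $u$ in the piece for $q$ has $|u-\xi|\le2|z(q)-\xi|$. Since $\varphi$ is nonincreasing and has integral $O(h)$,
$$\sum_q\pi_t(q)f_q(\xi)\le1(x_t\in W)\int_1^2\varphi(|u-\xi|/2)\,du\lesssim h\,1(x_t\in W).$$
We have $h|W|\lesssim T\delta_i$, so Lemma 2, (4), and (7) give the first inequality of (6).

For the second inequality, (5) now bounds the total bias by $O(T\delta_i)$. Lemma 1, (4), and (7) give the same bound on the deviation of $\sum_t\hat r_{q,t}$. Finally, $A_t-1(x_t\le a)$ has magnitude at most $2$, and for $i\ge2$ it vanishes unless $x_t\in W'$. Its second moments therefore sum to $O(T\Lambda\tau_i)=O(T\tau_i/h)$, and Lemma 1 again gives deviation $O(T\delta_i)$. This proves (6), with $K_i$ depending only on $p$ and the earlier constants.

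By (6), each update preserves the invariant $R(a-1)<T/2<R(b+1)$. If $a^+>b^+$, then $a^+$ is an exact median. Otherwise $R(a^+-1)<T/2$ and $R(a^+)\ge T/2-2\Delta$. The output therefore has error at most $2K_p\delta_p$. $\blacksquare$

### 3.2 Lower Bounds

Both lower bounds hide the samples in nested clusters, which the algorithm must discover one level at a time.

**The hidden tree.** Let $M=\lfloor n^{1/(4p)}\rfloor$. Let $k_1,\dots,k_p\le M$ be multiples of $8p$, and put $w_i=1/(k_1\cdots k_i)$, with $w_0=1$. We assume $M\ge(pT)^2$. In both applications, $T=O(\varepsilon^{-3}\log n)$ and $k_i=O(1/\varepsilon)$, so these conditions hold for small $\varepsilon$ and $n\ge\varepsilon^{-30p}$.

Take a tree of depth $p$ in which each node at level $i-1$ has $k_i$ children. Each node $v$ occupies an integer interval $I(v)=[\mathrm{lo}(v),\mathrm{hi}(v)]$, and a leaf occupies two points. The interior of a level-$(i-1)$ interval consists of $k_i$ consecutive *cells*. Each cell consists of $M$ *slots*, each the size of a level-$i$ interval. The $j$th child occupies an independent, uniformly random slot of the $j$th cell. The root needs at most $2(2M^2)^p\le n$ points, and we start it at $1$.

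Independently, choose a path $v_0,\dots,v_p$ from the root. Here $v_i$ is child number $j_i$ of $v_{i-1}$, and the $j_i$ are independent uniform integers in $(k_i/(8p),\,k_i/(4p)]$. A query $q$ *hits* $v$ if $\mathrm{lo}(v)\le q<\mathrm{hi}(v)$. A query that hits a node also hits its ancestors.

We divide the run into consecutive *epochs*, fixed in advance, so that no sample is queried twice in one epoch. Let $G_l$ be the event that, for every $1\le i\le l$, no query in epochs $1,\dots,i$ hits $v_i$. The event $G_0$ always holds.

**Lemma 6 (Cost of Finding the Next Cluster).** *Fix $0\le l'<l\le p$ and put $w=w_l/w_{l'}$. Suppose that the input is generated as follows.*

- *A random variable $Z$, independent of the slots and $j_l$, specifies the algorithm's coins, the nodes $v_0,\dots,v_{l-1}$, and a set of active samples.*
- *Each inactive sample is an endpoint, named by $Z$, of a node that is not a proper descendant of $v_{l-1}$.*
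- *Each active sample is $\mathrm{hi}(y_t)$, where $y_t$ is an independent uniform descendant of $v_{l'}$ at a prescribed level at least $l$.*

*For active $t$, let $\nu_t$ be the law of $x_t$ given $Z$ and the slots. Let $J_t$ be its interval of consistent values after epoch $l-1$, and put*
$$r_t^-=\nu_t\{x\in J_t:x\le\mathrm{hi}(v_{l-1})\},\qquad r_t^+=\nu_t\{x\in J_t:x\ge\mathrm{lo}(v_{l-1})\}.$$
*On $G_{l-1}$, let $\mathcal U$ be the set of active $t$ with $J_t\supseteq I(v_{l-1})$ whose query in epoch $l$ hits $v_{l-1}$. Off $G_{l-1}$, let $\mathcal U=\emptyset$. Then*
$$\Pr(G_{l-1}\setminus G_l)\lesssim\frac1{\ln n}\left(1+\frac{w^2}{k_l}\,\mathbb E\sum_{t\in\mathcal U}\frac1{r_t^-r_t^+}\right).$$

*Proof.* Stop the run at the end of epoch $l$, or just before a query that would violate $G_{l-1}$. Let $P$ be the joint law of $Z$, $j_l$, the slots, and the stopped transcript. Define $Q$ in the same way, except that the answers are generated with $v_l$ and its subtree shifted to the first slot of its cell.

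Let $E$ be the event that a query in the transcript hits $v_l$ in its true slot. Under $Q$, that slot is uniform given everything else, so $Q(E)\le pT/M\le M^{-1/2}$. Data processing gives $P(E)\ln(1/Q(E))\le\mathrm{KL}(P\|Q)+\ln2$. Hence
$$\Pr(G_{l-1}\setminus G_l)\le P(E)\lesssim\frac{1+\mathrm{KL}(P\|Q)}{\ln n}.$$

We bound the divergence by the chain rule, conditioning on $Z$, $j_l$, and the slots. Given the answers so far, the active samples remain independent, each conditioned on its own interval. No answered query before epoch $l$ hits $v_{l-1}$. So whenever a sample is queried, its interval either contains $I(v_{l-1})$ or is disjoint from it. The law of an answer can therefore differ between $P$ and $Q$ only in epoch $l$, for $t\in\mathcal U$, and for a query in the cell of $v_l$.

Such a query splits $J_t$ into two parts, with masses $A$ and $B$ under the shifted version of $\nu_t$. The node $v_l$ has at least $k_l/(8p)$ siblings on each side, so $A\ge r_t^-/(8p)$ and $B\ge r_t^+/(8p)$. The shift moves mass at most $w$ between the parts. Bounding KL divergence by $\chi^2$ divergence, this answer contributes at most $w^2/(AB)\lesssim w^2/(r_t^-r_t^+)$.

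Under $P$, the index $j_l$ is independent of $Z$, the slots, and the run. Any given query thus lies in the cell of $v_l$ with probability at most $8p/k_l$. Summing over $t$ finishes the proof. $\blacksquare$

**Theorem 7 (CDF Lower Bound).** *For small $\varepsilon$ and $n\ge\varepsilon^{-30p}$, every $p$-pass CDF estimation algorithm has query complexity $\Omega(\varepsilon^{-1/\gamma_p}\log n)$ against oblivious adversaries.*

*Proof.* Take $k_i=8p\lceil S^{\gamma_i-\gamma_{i-1}}\rceil$, so that $w_i\asymp S^{-\gamma_i}$. Choose $S\asymp\varepsilon^{-1/\gamma_p}$ with $w_p>4\varepsilon$. Let $T=\lceil\kappa S\ln n\rceil$ for a small constant $\kappa$.

First let each sample be the upper endpoint of an independent uniform leaf. Take the passes as epochs, and apply Lemma 6 with $l'=0$ and all samples active. For $t\in\mathcal U$, both $r_t^\pm$ are at least $w_{l-1}$, and one of them is at least $\nu_t(J_t)/2$. The path is independent of the slots and the run, so any given query hits $v_{l-1}$ with probability $O(w_{l-1})$. By Lemma 3, the expectation in Lemma 6 is $O(T)$.

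Since $w_l^2/k_l=w_l^3/w_{l-1}\asymp1/S$, we get $\Pr(G_{l-1}\setminus G_l)\lesssim\kappa+1/\ln n$ for each $l$. Thus $\Pr(G_p)\ge0.95$. Also $Tw_p\to\infty$ as $\varepsilon\to0$, so with probability at least $0.95$, at least $Tw_p/2$ samples equal $\mathrm{hi}(v_p)$.

The actual adversary flips a fair coin beforehand and, on heads, moves all those samples to $\mathrm{lo}(v_p)$. When both events hold, the coin changes $F_T(\mathrm{lo}(v_p))$ by more than $2\varepsilon$ without changing any answer. The algorithm therefore fails with probability at least $0.45$. $\blacksquare$

A median algorithm only needs to explore the clusters that contain the median. The adversary must therefore also delay revealing which clusters those are.

**Theorem 8 (Median Lower Bound).** *For small $\varepsilon$ and $n\ge\varepsilon^{-30p}$, every $p$-pass median estimation algorithm has query complexity $\Omega\big(\varepsilon^{-1/\beta_p}\log n/\log^{\beta_{p-1}/\beta_p}(1/\varepsilon)\big)$ against oblivious adversaries.*

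*Proof Sketch.* The sequence consists of blocks $B_p,\dots,B_0$, in this order. Block $B_i$ steers the median from $v_i$ into $v_{i+1}$ by dividing its samples in $I(v_i)$ between the two endpoints. We regroup the $p$ passes over $p+1$ blocks into $p+1$ epochs of $p$ blocks, so that epoch $l$ skips $B_{l-1}$.

During epoch $l$, the algorithm then does not know which child of $v_{l-1}$ matters. During the preceding epoch, it did not know $v_{l-1}$, so it could not place thresholds near that node to reduce the noise. These two limitations produce the two terms of the recurrence. Appendix B gives the full proof.

## 4 Mean Estimation

Meister and Nietert estimate the mean in one pass with query complexity $O(\varepsilon^{-2})$. Their conditional variance argument extends to show that further passes save at most a constant factor.

**Proposition 9 (Mean Lower Bound).** *For small $\varepsilon$ and $n\ge40\cdot2^p$, every $p$-pass mean estimation algorithm has query complexity $\Omega(\varepsilon^{-2})$, even on i.i.d. samples.*

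*Proof.* Draw the samples from the uniform law $\nu$ on $[n+1]$. Given the coins and the transcript, they are independent and uniform on their final intervals $J_t$. By Lemma 3 and Markov's inequality, $\sum_t1/\nu(J_t)\le10\cdot2^pT$ with probability at least $0.9$. In that case at least half of the intervals have $\nu(J_t)\ge2^{-p}/20$, so $\sum_tx_t/n$ has conditional variance $\Omega(T)$.

The summands are bounded. By the Berry–Esseen theorem, any interval of length $2\varepsilon T$ contains their sum with conditional probability $O(\varepsilon\sqrt T+1/\sqrt T)$. For $T=\lfloor c\varepsilon^{-2}\rfloor$ this is below $1/2$, so the algorithm succeeds with probability at most $0.6$. $\blacksquare$

## 5 Generalizations and Future Work

Theorem 5 extends to any quantile $\theta\in(0,1)$ by replacing $T/2$ with $\theta T$. Two regimes remain open.

**Small domains.** Some lower limit on $n$ is necessary in our lower bounds, since binary search recovers every sample when $n<2^p$. We do not know the complexity when $n$ is a small power of $1/\varepsilon$, where there is no room for the hidden tree.

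**Many passes.** The quantity $1-\beta_p$ decays like $\lambda^p$, where $\lambda=(1+\sqrt{13})/6\approx0.768$. Our constants depend on $p$, and it would be interesting to find the exact tradeoff when $p$ grows with $1/\varepsilon$.

## Appendix A: Preliminaries

*Proof of Lemma 1.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_te^{\eta X_t}\le\exp(\eta\mathbb E_tX_t+\eta^2\mathbb E_tX_t^2)$. Hence
$$\exp\sum_{s\le t}\big(\eta X_s-\eta\mathbb E_sX_s-\eta^2\mathbb E_sX_s^2\big)$$
is a supermartingale. Apply Markov's inequality, and repeat for $-X_t$. $\blacksquare$

*Proof of Lemma 2.* Put $\Phi_t=\sum_q\exp(\eta\sum_{s\le t}X_s(q))$ and $g_t=\langle\pi_t,\mathbb E_t[X_t+\eta X_t^2]\rangle$. The same inequality gives $\mathbb E_t\Phi_t\le\Phi_{t-1}e^{\eta g_t}$. So $\Phi_T\le n\exp(L+\eta\sum_tg_t)$ with probability at least $1-e^{-L}$. On this event, $\sum_tX_t(q)\le\sum_tg_t+2L/\eta$ for every $q$. Now apply Lemma 1 to each $q$. $\blacksquare$

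*Proof of Lemma 3.* Fix the other samples and the coins. The string of answers about $x_t$ determines $J$, and it occurs exactly when $x_t\in J$. Each of the at most $2^p$ strings of positive probability thus contributes $1$ to the expectation. $\blacksquare$

## Appendix B: Median Estimation Lower Bound

We use the scales defined before Theorem 5, now with $S$ as a free parameter. Take $k_i=8p\lceil1/h_i\rceil$, so that $w_i\asymp\delta_i$. Choose
$$S\asymp\varepsilon^{-1/\beta_p}/\log^{\beta_{p-1}/\beta_p}(1/\varepsilon)$$
with $w_p>7p\varepsilon$. For a small constant $\kappa$, put $N=\lceil\kappa S\ln n\rceil$, $T=2pN$, and $m_i=Nw_i$. Limits are taken as $\varepsilon\to0$ with $\kappa$ fixed.

**The input.** The sequence consists of blocks $B_p,\dots,B_1$ of $N$ samples each, followed by a block $B_0$ of $pN$ samples. Each sample of $B_i$ receives an independent uniform level-$i$ node as its *label*, and starts at the upper endpoint of that node. We then perform $p+1$ steering steps, all before the run begins.

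- *Step $i$, for $i=0,\dots,p-1$.* Let $A_i$ be the number of samples below $\mathrm{lo}(v_i)$, and put
$$\rho_i=\big\lfloor\big((p-i)(j_{i+1}-1)+\tfrac12\big)m_{i+1}\big\rfloor\le m_i/4 .$$
Move the first $T/2-A_i-\rho_i$ samples of $B_i$ labeled $v_i$ to $\mathrm{lo}(v_i)$. If this is infeasible, do nothing.
- *Step $p$.* Flip a fair coin. On heads, move all samples labeled $v_p$ to $\mathrm{lo}(v_p)$. Let $x^*$ be $\mathrm{lo}(v_p)$ on heads and $\mathrm{hi}(v_p)$ on tails.

Let $x^{(l)}$ be the sequence after steps $0,\dots,l-1$, so the actual input is $x^{(p+1)}$. For $l\le p$, the sequence $x^{(l)}$ depends on the path only through $v_0,\dots,v_l$. Which samples move never depends on the slots, because the order of the endpoints does not.

**Claim 10.** *With probability $1-o(1)$, every estimate other than $x^*$ has error greater than $\varepsilon$.*

*Proof.* For $i<p$, let $X_i$ count the samples whose labels lie in the subtrees of the left siblings of $v_{i+1}$. Given the path, $X_i$ is binomial with mean $(p-i)(j_{i+1}-1)m_{i+1}\le m_i$. By (3) and $\tau_{i+1}\ge\delta_i/\Lambda$,
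$$m_{i+1}\ge\frac{m_{i+1}^2}{m_i}\asymp\frac NS\cdot\frac{\tau_{i+1}}{h_{i+1}\delta_i}\ge\frac{\kappa\ln n}{\Lambda h_{i+1}}\to\infty .$$
By Chebyshev's inequality, with probability $1-o(1)$, two things hold for every $i<p$: we have $\rho_i-X_i\in[0.4m_{i+1},0.6m_{i+1}]$, and at least $0.9m_{i+1}$ samples have label $v_{i+1}$.

Step $0$ is feasible because $A_0=0$ and $|B_0|=T/2$. If step $i$ is feasible, then $A_{i+1}=T/2-\rho_i+X_i$, where $A_p$ counts the samples below $\mathrm{lo}(v_p)$. Thus $T/2-A_{i+1}\in[0.4m_{i+1},0.6m_{i+1}]$. If $i+1<p$, the next step moves between $0.15m_{i+1}$ and $0.6m_{i+1}$ samples, so it is feasible too.

At the end, at most $T/2-0.4m_p$ samples are below $x^*$, and at least $T/2+0.3m_p$ are at most $x^*$. Any other estimate has error at least $0.3m_p/T=0.15w_p/p>\varepsilon$. $\blacksquare$

**The epochs.** The run consists of $p(p+1)$ visits to blocks. Group these into $p+1$ epochs of $p$ consecutive visits. Epoch $l$ then skips $B_{l-1}$ and visits every other block once.

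Call a query *$i$-revealing* if it is addressed to $B_i$ and hits $v_i$. Step $i$ affects the answers to no other queries. Since epoch $i+1$ skips $B_i$,
$$\text{on }G_i,\text{ no query in epochs }1,\dots,i+1\text{ is }i\text{-revealing.}\tag{8}$$

**Claim 11.** *For each $l\in[p]$, the run on the actual input satisfies $\Pr(G_{l-1}\setminus G_l)\lesssim\kappa+1/\ln n$.*

*Proof.* Suppose that $G_{l-1}\setminus G_l$ occurs. The first query that hits $v_l$ then lies in epoch $l$. No earlier query is $i$-revealing for any $i\ge l$, and by (8) none is $(l-1)$-revealing. The run on $x^{(l-1)}$ with the same coins is therefore identical up to that query. So it suffices to bound the probability for the input $x^{(l-1)}$.

Apply Lemma 6 with $l'=\max\{l-2,0\}$. The active samples are those of $B_l,\dots,B_p$ whose labels descend from $v_{l'}$. Let $Z$ consist of the algorithm's coins, the nodes $v_0,\dots,v_{l-1}$, the active set, and the inactive labels. Active samples lie inside $I(v_{l'})$, so they contribute to none of $A_0,\dots,A_{l-2}$. Hence $Z$ determines steps $0,\dots,l-2$, and the hypotheses of the lemma hold.

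If $l=1$, then $r_t^\pm=1$, and the lemma gives $O((1+Tw_1^3)/\ln n)$. This suffices because $w_1^3\asymp1/S$.

Let $l\ge2$ and $k=k_{l-1}$. On $G_{l-1}$, property (8) shows that the first $l-1$ epochs agree with the run on $x^{(l-2)}$. We may therefore bound the sum in Lemma 6 by taking the intervals $J_t$ from that run and summing over all active $t$ with $J_t\supseteq I(v_{l-1})$. The index $j_{l-1}$ is independent of that run, the slots, the labels, and $v_{l-2}$. Fix all of these.

Suppose that $J_t$ contains the intervals of exactly the children $a,\dots,b$ of $v_{l-2}$. (If it contains none, $t$ contributes nothing.) Each child has $\nu_t$-mass $1/k$, so $\nu_t(J_t)\le(b-a+3)/k$. If $j_{l-1}=j\in[a,b]$, then $r_t^-\ge(j-a+1)/k$ and $r_t^+\ge(b-j+1)/k$. Averaged over $j_{l-1}$, the contribution of $t$ is thus at most
$$\frac{8p}k\sum_{j=a}^b\frac{k^2}{(j-a+1)(b-j+1)}=\frac{16pk}{b-a+2}\sum_{s=1}^{b-a+1}\frac1s\lesssim\frac{\Lambda}{\nu_t(J_t)}.$$

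Now apply Lemma 3 to the run on $x^{(l-2)}$, conditionally on $Z$ and the slots. The expected number of active samples is at most $Tw_{l-2}$, so the expectation in Lemma 6 is $O(Tw_{l-2}\Lambda)$. By (3),
$$\frac{(w_l/w_{l-2})^2}{k_l}\cdot Tw_{l-2}\Lambda\asymp\frac{Th_l\delta_l^2}{\tau_l}=\frac TS\lesssim\kappa\ln n .$$
Lemma 6 now gives the claim. $\blacksquare$

*Proof of Theorem 8.* Choose $\kappa$ so that Claim 11 gives $\Pr(G_p)\ge0.9$ for small $\varepsilon$. On $G_p$, property (8) shows that no query of the whole run is $p$-revealing. The output then equals the output on $x^{(p)}$.

The run on $x^{(p)}$ does not involve the final coin, so its output equals $x^*$ with probability at most $1/2$. By Claim 10, the algorithm has error at most $\varepsilon$ with probability at most $0.5+0.1+o(1)<3/4$. Its query complexity therefore exceeds $T=\Omega(S\log n)$. $\blacksquare$
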